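# Undecidability of the Method of Successive Projections with Reflected Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Combettes and Trussell for successive projections onto nonconvex sets requires a start at a point of attraction. After an unsuccessful run, they propose to restart at the reflection of the starting point through the output. We study the repeated use of this rule, in exact arithmetic, for restoring a nonnegative $z$-sparse signal from its image under an orthogonal projector. If the restricted isometry constant of order $2z$ is below $2/3$, the first run succeeds. For every bound greater than $2/3$, we construct a fixed projector obeying that bound for which it is undecidable whether the restarted method, initialized at the degraded signal, ever finds the original. Only the height of one spike varies between instances, and the number of restarts has no computable bound. In contrast, whenever the constant is below 1 and the data are rational, it is decidable whether a given point is a point of attraction.

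**Key Words.** Successive projections, points of attraction, restarts, sparse signals, undecidability.

## 1. Introduction

Algorithms for nonconvex feasibility problems usually carry only local guarantees. In practice, they are therefore paired with a rule for choosing a new starting point after a failure. This paper asks how much can be guaranteed for one such pair.

Combettes and Trussell (Ref. 1) extended the method of successive projections (MOSP) to nonconvex sets. Their main theorem applies to sequences started at a *point of attraction*. In Section 4.4 of Ref. 1, they observe that such points are hard to recognize, and they offer a heuristic: if the run started at $\xi$ produces an infeasible point $y$, start again at

$$\xi'=2y-\xi. \tag{1}$$

They claim no guarantee, but report good practical results. Their application is the restoration of a nonnegative signal with at most $z$ nonzero components, starting from the degraded signal.

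Later work has clarified the behavior of a single run. Bauschke and Noll (Ref. 2) showed that the continuum of cluster points allowed in Ref. 1 does occur. For an affine set and the set of $z$-sparse vectors of either sign, the MOSP is a form of iterative hard thresholding (Ref. 3). In that setting, Bauschke, Luke, Phan, and Wang (Ref. 4) proved local linear convergence. Hesse, Luke, and Neumann (Ref. 5) proved global convergence when the restricted isometry constant $\delta$ of Section 2 is below $1/2$. We know of no earlier analysis of rule (1).

Our objective is to show that no computable criterion describes when this rule succeeds. Given $\delta_0>2/3$ and any recursively enumerable set $E$ of positive integers, we construct one matrix with $\delta<\delta_0$ and nonnegative sparse signals $a'+\nu a''$, where $a''$ is a single spike. From noise-free data, the restarted method restores the signal if and only if $\nu\in E$. The first starting point may be the degraded signal, the origin, or any point within a prescribed distance of the row space. The constant $2/3$ cannot be lowered.

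Piecewise affine maps are known to simulate Turing machines (Refs. 6, 7), and online gradient descent can encode polynomial-space computations (Ref. 8). Here, the nonlinearity is prescribed, the linear part is an orthogonal projector, and each run is a descent process whose success is decidable. The computation is carried by the sequence of starting points. Two consecutive reflections form a translation, and we use these translations to update counters.

Section 2 collects the tools. Section 3 treats a single run, and Section 4 contains the construction and the main theorem. Consequences for signal restoration are drawn in Section 5, and Section 6 concludes.

## 2. Preliminary Results

The space $\mathbb R^n$ carries the Euclidean norm, and $\phi_X$ is the distance to a set $X$. For an index set $I$, the vector $1_I$ is its indicator, and $x_I$ is obtained from $x$ by setting the entries outside $I$ to zero.

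**2.1. The Sets and Their Projections.** Let $K$ be the set of nonnegative vectors with at most $z$ nonzero entries; this is the set $S_4$ of Ref. 1. A point of the projection set $\Pi_K(v)$ keeps $z$ largest positive entries of $v$, or all of them if there are fewer, and drops the rest.

Let $a\in K$ be the original signal, let $d=Ha$ be the degraded signal, and let $A=\{x\mid Hx=d\}$. We take $H$ to be an orthogonal projector, since replacing $(H,d)$ by $(H^\dagger H,H^\dagger d)$ leaves $A$ unchanged. Let $P$ be the orthogonal projector onto $U=\ker H$. The projection onto $A$ is

$$\pi_A(x)=a+P(x-a).$$

As in the application of Ref. 1, the sparsity constraint is enforced last. A sequence of successive projections (SOSP) is thus any sequence $\{x_k\}$ such that

$$v_k=\pi_A(x_k),\qquad x_{k+1}\in\Pi_K(v_k). \tag{2}$$

The restricted isometry constant $\delta$ is the least number such that $\|He\|^2\ge(1-\delta)\|e\|^2$, or equivalently $\|Pe\|^2\le\delta\|e\|^2$, for all $e$ with at most $2z$ nonzero entries. By transposition, it is also the least number such that

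$$\|u_I\|^2\le\delta\|u\|^2,\qquad \forall u\in U,\ |I|\le 2z. \tag{3}$$

If $\delta<1$, the solution set $S=K\cap A$ is $\{a\}$.

Following Ref. 1, the *radius of attraction* $\rho$ is the infimum of $\phi_S(x)$ over those $x\in K\setminus S$ from which some step of (2) fails to reduce $\phi_S$. A point is a *point of attraction* if every SOSP started there enters $S\cup\{x\in K\mid\phi_S(x)<\rho\}$. By Theorem 4.3 of Ref. 1, if $S$ is bounded, such a SOSP either converges to a point of $S$ or has a nontrivial continuum of cluster points in $S$.

**Lemma 2.1.** Suppose that $\delta<1$, and let $\alpha$ be the least positive entry of $a$ ($\alpha=\infty$ if $a=0$). If $\|v_k-a\|<\alpha/2$ for some $k$, then $x_k\to a$. A point is a point of attraction if and only if every SOSP started there converges to $a$.

**Proof.** If $\|v_k-a\|<\alpha/2$, the support $I$ of $x_{k+1}$ contains that of $a$. Hence, $x_{k+1}-a=(v_k-a)_I$, and (3) gives

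$$\|v_{k+1}-a\|\le\|x_{k+1}-a\|\le\sqrt\delta\,\|v_k-a\|\le\sqrt\delta\,\|x_k-a\|.$$

This proves the first assertion and shows that $\rho>0$. The second assertion follows from the theorem just quoted. □

**2.2. Projectors with a Prescribed Submatrix.** The next lemma is a rational version of the classical dilation of a positive contraction to a projector (see Ref. 9). We call the first $p$ coordinates of $\mathbb R^n$ *principal* and the others *auxiliary*, and we regard $\mathbb R^p$ as a subspace of $\mathbb R^n$.

**Lemma 2.2.** Let $N$ be a rational positive semidefinite $p\times p$ matrix with $\|N\|\le1$. Let $q$ be a positive integer, and let $n=p+4pq^2$. There is a rational subspace $U\subset\mathbb R^n$ such that:

(i) for $e\in\mathbb R^p$, the principal part of $Pe$ is $Ne$;

(ii) for $u\in U$, the principal part of $u$ is in the range of $N$, and each auxiliary entry has modulus at most $\|u\|/q$;

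(iii) $\delta\le\|N\|+2z/q^2$.

**Proof.** Diagonalize the positive semidefinite form $N-N^2$ over $\mathbb Q$, and write each coefficient as a sum of four rational squares. This gives $N-N^2=M_0^TM_0$, with $M_0$ rational of size $4p\times p$. Let $M$ consist of $q^2$ stacked copies of $M_0/q$, and put

$$U=\{(Nf,Mf)\mid f\in\mathbb R^p\}.$$

Since $M^TM=N-N^2$, the vector $(e-Ne,-Me)$ is orthogonal to $U$, which proves (i). Each auxiliary entry is repeated $q^2$ times, which proves (ii). If $u=(Nf,Mf)$, then

$$\|Nf\|^2\le\|N\|\langle Nf,f\rangle=\|N\|\,\|u\|^2.$$

Together with (ii) and (3), this proves (iii). □

**2.3. Brief Review of Counter Machines.** A counter machine has finitely many counters with values in $\mathbb N$ and finitely many labeled instructions. One instruction halts. Each of the others refers to one counter and has one of two forms:

- add 1 and jump;
- if the counter is zero, jump to one label; otherwise, subtract 1 and jump to another.

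The input $\nu\ge1$ is placed in the first counter, and the other counters start at zero. Every recursively enumerable set of positive integers is the set of inputs on which some such machine halts (Ref. 10).

We need a form of the machine in which the next move is determined by the largest entry of a vector. A similar device underlies the Waterfall Model (Ref. 11).

**Lemma 2.3.** For every counter machine, there exist $m$ and rational vectors $\Delta',\Delta'',\Delta_1,\dots,\Delta_{m-1}\in[-1,1]^m$ with the following property. Given $\nu\ge1$, put

$$\mu_0=\Delta'+\nu\Delta'',\qquad j_k=\arg\max_{1\le i\le m}\mu_k(i),\qquad \mu_{k+1}=\mu_k+\Delta_{j_k}, \tag{4}$$

stopping if $j_k=m$. Then $\mu_k(j_k)$ is positive and exceeds every other entry of $\mu_k$ by at least $1/5$. Moreover, $j_k=m$ if and only if the machine reaches its halting instruction after $k$ steps on input $\nu$.

**Proof.** Represent a configuration by $(\chi,c)$, where $\chi$ is the indicator of the current label and $c$ lists the counters. To a nonhalting label $l$ which refers to counter $i$, attach the two linear forms

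$$(3\chi_l-2c_i)/5\qquad\text{and}\qquad 2\chi_l/5.$$

To the halting label $l$, attach $2\chi_l/5$, and list this form last. Let $\mu$ be the vector of all $m$ forms.

The forms attached to labels other than the current one are nonpositive. At a current nonhalting label, the second form equals $2/5$. The first equals $3/5$ if $c_i=0$ and is at most $1/5$ otherwise. The largest form therefore identifies the next transition, with the stated margin. That transition adds a fixed vector to $(\chi,c)$, hence a fixed vector of $[-1,1]^m$ to $\mu$. Finally, the initial configuration is affine in $\nu$, and the resulting coefficients lie in $[-1,1]$. □

## 3. Method of Successive Projections without Restarts

The two propositions of this section serve as benchmarks for the main theorem and are not used in its proof. Both rest on the standard descent inequality

$$\phi_K(v_{k+1})^2\le\|v_{k+1}-x_{k+1}\|^2=\phi_K(v_k)^2-\|v_{k+1}-v_k\|^2,$$

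which implies that

$$\sum_{k\ge0}\|v_{k+1}-v_k\|^2<\infty. \tag{5}$$

The value $\delta=2/3$ corresponds to the restricted condition number 3, which is already known to be critical in rank-one matrix recovery (see Ref. 12).

**Proposition 3.1.** If $\delta<2/3$, every point is a point of attraction.

**Proof.** Write $v=v_k$, $x=x_{k+1}$, and $u=v-a$. Let $I=\operatorname{supp}x\cup\operatorname{supp}a$ and $J=\operatorname{supp}a\setminus\operatorname{supp}x$. Then,

$$\langle u,v_{k+1}-a\rangle=\langle u,x-a\rangle=\|u_I\|^2-\sum_{i\in J}u_iv_i.$$

If $i\in J$ and $v_i\le0$, then $u_iv_i\ge0$. If $v_i>0$ for some $i\in J$, then $x$ has $z$ nonzero entries. We can thus assign to all such $i$ distinct indices $i'\in\operatorname{supp}x\setminus\operatorname{supp}a$. Since $u_{i'}=v_{i'}\ge v_i$, we have $-u_iv_i\le(u_i^2+u_{i'}^2)/2$. Hence,

$$\langle u,v_{k+1}-a\rangle\le\tfrac32\|u_I\|^2\le\tfrac32\delta\|u\|^2.$$

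It follows that $\|v_{k+1}-v_k\|\ge(1-3\delta/2)\|v_k-a\|$. We conclude by (5) and Lemma 2.1. □

**Proposition 3.2.** There is an algorithm which, given $z$ and rational $H$, $d\in HK$, and $x_0$, with $\delta<1$, decides whether $x_0$ is a point of attraction.

**Proof.** The signal $a$ can be computed by enumerating supports. The SOSPs from $x_0$ form a computable, finitely branching tree. By Lemma 2.1 and König's lemma, they all converge to $a$ if and only if there is a $k$ such that every possible $v_k$ satisfies $\|v_k-a\|<\alpha/2$. A positive answer therefore has a finite certificate. We show that a negative answer has one too.

For $|I|\le z$, the affine map $\Phi_I(v)=\pi_A(v_I)$ is a strict contraction of $A$. We have $v_{k+1}=\Phi_{I_k}(v_k)$, where $I_k=\operatorname{supp}x_{k+1}$. By (5), the distance from $v_k$ to the finite set of fixed points of these maps tends to zero. Since the steps also tend to zero, $v_k$ converges to some $v$. Every $I$ which occurs infinitely often satisfies $\Phi_I(v)=v$ and $v_I\in\Pi_K(v)$.

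Suppose that $v\ne a$, and write $v=v_+-v_-$. If $v$ had at most $z$ positive entries, we would have $v_I=v_+$, hence $v_-\perp U$. Then

$$0=\langle v_-,a-v\rangle\ge\|v_-\|^2,$$

and $v\in S$, a contradiction. So every recurring $I$ has $z$ elements and indexes $z$ largest entries of $v$, all positive.

Let $I\neq J$ be two recurring sets, and let $g=1_{I\setminus J}-1_{J\setminus I}$. The vector $v$ is constant and positive on the support of $g$. Thus, $\Phi_I(v)=\Phi_J(v)$ gives $g\perp U$, and so $\langle g,v_k\rangle=\langle g,v\rangle=0$. When $I_k=J$, the entries of $v_k$ on $J\setminus I$ dominate those on $I\setminus J$ and have the same sum, so they are all equal. Therefore, $I$ is also an admissible choice, and $\Phi_I(v_k)=\Phi_J(v_k)$.

Consequently, the answer is negative if and only if there are a node $v_k$ and a set $I$ of size $z$ with two properties: the fixed point of $\Phi_I$ is not $a$; and, for all $l\ge0$, the entries of $\Phi_I^l(v_k)$ on $I$ are nonnegative and dominate the others.

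The linear part of $\Phi_I$ is self-adjoint and positive semidefinite on $U$. Each of these inequalities thus reads $\sum_i c_i\lambda_i^l\ge0$, with computable real algebraic $c_i$ and $\lambda_i\ge0$. Its validity for all $l$ is decidable, because the leading nonzero term dominates beyond a computable index. It remains to search for both kinds of certificate in parallel. □

## 4. Method of Successive Projections with Restarts

**4.1. Reflected Restarts**

**Definition 4.1.** Suppose that $\delta<1$, and let $\xi_0\in\mathbb R^n$. Run number $k$ of the *restarted MOSP* is a SOSP started at $\xi_k$. Its output $y$ is its limit, or a cluster point if it has no limit. If $y=a$, the method *succeeds after $k$ restarts*. Otherwise, $\xi_{k+1}=2y-\xi_k$.

Cluster points exist, since $\{v_k\}$ converges by the proof of Proposition 3.2. All the runs constructed below converge. We first observe that changing the coefficients in (1) cannot extend Proposition 3.1 to any bound above $2/3$.

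**Example 4.1.** Let $z=2$, $0<\sigma<1$, and $t=1/(1+\sigma^2)$. For an integer $q\ge1$, define in $\mathbb R^{3+q^2}$

$$w=(-1,1,-1/q,\sigma/q,\dots,\sigma/q),\qquad a=(1,0,t(q+1/q),0,\dots,0),$$

and let $U=\mathbb Rw$. Then $\delta\le(2+2/q^2)/(2+\sigma^2)$, which can be made arbitrarily close to $2/3$. The vectors

$$d=a+tw=(1-t,t,tq,t\sigma/q,\dots,t\sigma/q),\qquad y=(0,t,tq,0,\dots,0)$$

lie in $U^\perp$, and $\Pi_K(d)=\{y\}$. Every point of $U^\perp$ is therefore projected to $d$ and then to $y\ne a$. Starting in $U^\perp$, any rule which restarts in the linear span of the points already generated fails forever.

**4.2. Construction of the Sets.** Fix a counter machine, the data of Lemma 2.3, and $\delta_0\in(2/3,1)$. Choose an integer $\ell\ge1$ and a rational $\beta\in(0,1)$ such that

$$\frac{2\ell-1+4m\beta^2}{2\ell-1+\ell\beta}<\delta_0. \tag{6}$$

This is possible because the left side tends to $2/(2+\beta)$ as $\ell\to\infty$. Choose a rational $t_0>1/(1+\beta)$, and put $\kappa=t_0/(\ell+(\ell-1)t_0)$. If $t_0$ is close enough to $1/(1+\beta)$, then (6) gives

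$$\kappa(2\ell-1+4m\beta^2)<\delta_0. \tag{7}$$

Set $z=\ell+2$.

Let $\gamma$ be the reciprocal of a sufficiently large integer. The required smallness of $\gamma$ and the constants in $O(\cdot)$ depend only on $m,\ell,\beta,t_0,\delta_0$. In particular, they do not depend on $\nu$ or on any iteration index.

Define $t_*$, $s_*$, and $\theta$ by

$$t_*=\kappa\big(\ell+(\ell-1)t_*+\beta s_*\big),\qquad s_*=\beta t_*+5\gamma^2s_*,\qquad \theta=2\gamma^2s_*. \tag{8}$$

By (7), these numbers are positive and rational, and $t_*,s_*=O(1)$.

We partition the principal coordinates into blocks. The signal $a$ and a vector $w$ are constant on each block and vanish on the auxiliary coordinates.

| Block | Size | Value of $a$ | Value of $w$ |
|---|---|---|---|
| $T$ | $\ell$ | $1$ | $-1$ |
| $F$ | $\ell-1$ | $0$ | $1$ |
| $G_0$ | $1$ | $\gamma^{-4}$ | $0$ |
| $G_1$ | $1$ | $\nu\gamma^{-4}$ | $0$ |
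| $C_j$, $0\le j<m$ | $1$ | $0$ | $\beta$ |
| $D_j$, $0\le j<m$ | $3$ | $0$ | $\beta$ |
| $R_j$, $0\le j\le m$ | $z$ | $0$ | $\omega_j$ |

Here, $\omega_j=\gamma$ for $j<m$, and $\omega_m=-\gamma$. We write $G=G_0\cup G_1$. The $C_j$ and $D_j$ are called *selectors*, and the $R_j$ *registers*.

The largest register will determine the output of a run. A run in which $R_j$ is largest, with $j<m$, passes through $D_j$ and settles on the false support $F\cup G\cup C_j$. The coordinate $C_j$ then changes the registers through the reflection. The intermediate block $D_j$ lets us prescribe these two effects independently, although $P$ is symmetric.

Let $W$ be the symmetric matrix, indexed by the blocks other than $T$ and $F$, whose only nonzero entries up to symmetry are

$$
\begin{aligned}
&W(D_j,D_j)=1,\quad W(D_j,C_j)=2,\quad W(C_j,C_j)=5,\quad W(R_j,D_j)=9, &&0\le j<m,\\
&W(R_0,C_j)=7,\quad W(R_i,C_j)=-7-\Delta_j(i), &&1\le j<m,\ 1\le i\le m,\\
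&W(R_i,G_0)=-1+\gamma^2\big(\kappa\ell\omega_i-\theta\Delta'(i)\big), &&1\le i\le m,\\
&W(R_i,G_1)=-1-\gamma^2\theta\Delta''(i), &&1\le i\le m,\\
&W(R_0,G_0)=W(R_0,G_1)=1,\\
&W(G_0,G_0)=W(G_1,G_1)=W(R_i,R_i)=Q, &&0\le i\le m.
\end{aligned}
$$

The submatrix on the selectors is a fixed positive definite matrix, and all off-diagonal entries of $W$ have modulus at most 9. By the Schur complement criterion, $W$ is positive definite for an integer $Q\ge1$ depending only on $m$. Put

$$N=\kappa ww^T+\gamma^2\sum_{X,Y}W(X,Y)\,1_X1_Y^T. \tag{9}$$

This matrix is positive semidefinite, and

$$\|N\|\le\kappa(2\ell-1+4m\beta^2)+O(\gamma^2).$$

Apply Lemma 2.2 with $q=\gamma^{-3}$, and let $H$ be the orthogonal projector onto $U^\perp$. By (7), we have $\|N\|<\delta_0$ and $\delta<\delta_0$. The matrix $H$ is rational and independent of $\nu$.

For $e\in\mathbb R^p$, let $e(X)$ be the sum of its entries on the block $X$. Lemma 2.2 yields

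$$Pe=tw+h,\qquad t=\kappa\langle w,e\rangle, \tag{10a}$$

where

$$
\begin{aligned}
h&=0 &&\text{on } T\cup F,\\
h&=\gamma^2\textstyle\sum_YW(X,Y)e(Y)&&\text{on any other block }X,\\
|h_i|&\le\gamma^3\|e\|&&\text{for auxiliary }i.
\end{aligned} \tag{10b}
$$

In particular, $\|h\|_\infty=O(\gamma^2\|e\|)$.

**4.3. Output of a Run.** Define

$$y_j=a_G+t_*1_F+s_*1_{C_j}\quad(0\le j<m),\qquad y_m=a. \tag{11}$$

Only $y_m$ is a solution.

**Definition 4.2.** A vector $v$ *selects* $j\in\{0,\dots,m\}$ if there is a $\lambda\ge\gamma^{-2}$ such that:

(i) the entries of $v$ on $R_j$ lie in $[\lambda,2\lambda]$;

(ii) the entries outside $R_j\cup G$ are less than $\lambda$;

(iii) $|v_i-a_i|\le3Q\lambda$ for $i\in G$.

**Lemma 4.1.** Suppose that $v_0$ selects $j$. Let $x_{k+1}\in\Pi_K(v_k)$ and $v_{k+1}=\pi_A(x_{k+1})$ for $k\ge0$. Then $x_k\to y_j$.

**Proof.** The vector $x_1$ keeps at least $\ell$ coordinates of $R_j$ and none outside $R_j\cup G$. If it drops $i\in G$, that entry of $v_0$ is at most $2\lambda$, so $a_i=O(\lambda)$. Hence, $e=x_1-a$ satisfies $\|e\|=O(\lambda)$ and $e(R_j)\ge\ell\lambda$. By (10),

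$$v_1=a+tw+h,\qquad t=\kappa\ell+\kappa\omega_je(R_j),\qquad \|h\|_\infty=O(\gamma^2\lambda).$$

Since $\gamma\lambda\ge1/\gamma$, we have $|t|\ge\kappa\ell\gamma\lambda/2\ge t_0$, and $t$ has the sign of $\omega_j$. Thus, $v_1$ is of the form

$$v=a+tw+h,\qquad h=0\text{ on }T\cup F,\qquad \|h\|_\infty\le\sqrt\gamma\,|t|. \tag{12}$$

Below, $x\in\Pi_K(v)$, $e=x-a$, and a superscript $+$ refers to the next point $v^+=\pi_A(x)$.

*Case 1: $j<m$.* We show that (12) persists together with the following property:

(∗) $t\ge t_0$, and $h$ is a positive constant on $D_j$ which exceeds its values on all selectors other than $C_j$ and $D_j$.

Property (∗) holds for $v_1$, because $W(D_j,R_j)=9$, while $W(X,R_j)\le7$ for every other selector $X$.

Assume (12) and (∗). The entries of $v$ equal $t$ on $F$. They are at most $(\beta+\sqrt\gamma)t<t$ on the selectors, and exceed $\beta t$ on $D_j$. On $T$, they equal $1-t<\beta t$. On the registers and auxiliary coordinates, they are at most $2\sqrt\gamma\,t<\beta t$.

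Since $|F\cup D_j|=z$, the vector $x$ keeps $F$ and three coordinates of $D_j\cup C_j\cup G$. At least one of these belongs to a selector, and each kept entry exceeds $\beta t$. If $i\in G$ is dropped, then $v_i\le t$, and therefore

$$\gamma^{-4}\le a_i\le2t. \tag{13}$$

Thus, $\|e\|=O(t)$. With $s=e(D_j)+e(C_j)$, we obtain

$$t^+=\kappa\big(\ell+(\ell-1)t+\beta s\big),\qquad \beta t\le s\le4\beta t. \tag{14}$$

The definition of $\kappa$ gives $t^+\ge t_0$. Also, $t^+\ge\kappa\beta^2t$, so $\|h^+\|_\infty=O(\gamma^2t^+)$. The values of $h^+$ on $D_j$ and $C_j$ are, respectively,

$$\gamma^2\big(e(D_j)+2e(C_j)\big)\qquad\text{and}\qquad\gamma^2\big(2e(D_j)+5e(C_j)\big),$$

and $h^+$ vanishes on the other selectors. So (12) and (∗) persist. Moreover, from $v_2$ on, $C_j$ is strictly the largest selector.

By (7) and (14), $t^+\le1+\delta_0t$. Eventually, $t\le2/(1-\delta_0)$, which rules out (13). From then on, the kept set is exactly $I=F\cup G\cup C_j$, and

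$$x_{k+1}=\big(a+N(x_k-a)\big)_I.$$

This map is a strict contraction. By (8) and (10), its fixed point is $y_j$.

*Case 2: $j=m$.* We show that (12) persists with $t<0$. The entries of $v$ equal $1+|t|$ on $T$ and are negative on $F$ and the selectors. On the registers and auxiliary coordinates, they are at most $2\sqrt\gamma\,|t|$. Hence, $x$ keeps $T$ and at most two other coordinates.

If $i\in G$ is dropped, then either $v_i\le0$, or a register or auxiliary coordinate is kept in its place. In both cases, $a_i\le3\sqrt\gamma\,|t|$. Therefore,

$$e=|t|1_T+f,$$

where $f$ has at most four nonzero entries. Each is $O(\sqrt\gamma\,|t|)$ and lies in $G$, in a register, or in an auxiliary coordinate.

For such a coordinate $i$, we have $\|P1_{\{i\}}\|=O(\gamma)$. Indeed, $\|P1_{\{i\}}\|^2=P_{ii}$. This equals $N_{ii}=O(\gamma^2)$ in the principal case, and is at most $\gamma^3\|P1_{\{i\}}\|$ in the auxiliary case. Hence, $\|Pf\|=O(\gamma^{3/2}|t|)$.

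By Lemma 2.2(ii) and (9), $Pf$ agrees on $T\cup F$ with $t'w$ for some $t'$ with $|t'|\le\|Pf\|$. Applying (10) to $|t|1_T$, we obtain $v^+=a+t^+w+h^+$, where $h^+=0$ on $T\cup F$ and

$$t^+=\big(\kappa\ell+O(\gamma^{3/2})\big)t,\qquad \|h^+\|_\infty=O(\gamma^{3/2}|t|).$$

Since $0<\kappa\ell<1$, the form (12) persists with $t<0$, and $t\to0$. Thus, $v_k\to a$ and $x_k\to a$. □

**4.4. Undecidability Result.** Let $\mu_k$ and $j_k$ be as in (4). Put $\zeta_0=0$ and, as long as $j_k\ne m$,

$$\zeta_{2k+1}=2y_{j_k}-\zeta_{2k},\qquad \zeta_{2k+2}=2y_0-\zeta_{2k+1}. \tag{15}$$

**Lemma 4.2.** Every point within distance $\theta/20$ of $\pi_A(\zeta_{2k})$ selects $j_k$. If $j_k\neq m$, every point within that distance of $\pi_A(\zeta_{2k+1})$ selects $0$.

**Proof.** Put $\Lambda=(1+\nu)\gamma^{-2}$. We claim that the entries of $\pi_A(\zeta_{2k})$ are

$$
\begin{aligned}
&\Lambda+7k\theta+\theta\mu_k(i)&&\text{on }R_i,\ i\ge1,\\
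&-\Lambda-7k\theta+\kappa\ell\gamma&&\text{on }R_0,\\
&(1-\gamma^2Q)a_i&&\text{at }i\in G,\\
&\text{of modulus at most }5k\theta+O(\gamma\Lambda)&&\text{elsewhere.}
\end{aligned} \tag{16}
$$

For $k=0$, apply (10) with $e=-a$. Then $t=\kappa\ell$, and the entry on $R_i$, $i\ge1$, is

$$\kappa\ell\omega_i-\gamma^{-2}W(R_i,G_0)-\nu\gamma^{-2}W(R_i,G_1)=\Lambda+\theta\mu_0(i).$$

The remaining lines follow in the same way, using $\gamma^3\|a\|=O(\gamma\Lambda)$.

For the inductive step, let $j=j_k$. By (11) and (15),

$$\pi_A(\zeta_{2k+2})-\pi_A(\zeta_{2k})=2s_*P(1_{C_0}-1_{C_j}).$$

By (10), this vector equals $\theta(7+\Delta_j(i))$ on $R_i$ for $i\ge1$, equals $-7\theta$ on $R_0$, and vanishes on $G$. Its other entries have modulus at most $5\theta$. This proves (16).

By Lemma 2.3, the value on $R_{j_k}$ in (16) is at least $\Lambda+7k\theta$, and it exceeds every entry outside $R_{j_k}\cup G$ by at least $\theta/5$. On $G$, the deviation from $a$ is at most $Q\Lambda$. The first assertion follows by taking $\lambda$ to be the value on $R_{j_k}$ minus $\theta/20$.

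For the second assertion, note that

$$\pi_A(\zeta_{2k+1})=2\pi_A(y_0)-\pi_A(\zeta_{2k+2}),\qquad \|\pi_A(y_0)-a\|\le\|y_0-a\|=O(1).$$

By (16), the value of this vector on $R_0$ is $\Lambda+7(k+1)\theta+O(1)$. The other registers are negative, because $\mu_{k+1}(i)\ge-(\nu+k+2)$. On $G$, the deviation from $a$ is at most $Q\Lambda+O(1)$. All remaining entries are at most $5(k+1)\theta+O(\gamma\Lambda)$. Since $\Lambda\ge2\gamma^{-2}$, we may take $\lambda$ to be the value on $R_0$ minus $\theta/20$. □

The main theorem follows from these two lemmas.

**Theorem 4.1.** Let $E$ be a recursively enumerable set of positive integers. Fix a counter machine which halts exactly on the inputs $\nu\in E$, after $\tau(\nu)$ steps. For every $\delta_0\in(2/3,1)$, there exist integers $n,z$ and a rational orthogonal projector $H$ on $\mathbb R^n$, with $\delta<\delta_0$, which have the following property.

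For every $r>0$, there are nonnegative rational vectors $a'$ and $a''$, with disjoint supports of sizes $z-1$ and $1$, such that the statements below hold. Let $\nu\ge1$ be an integer, let $a=a'+\nu a''$, and let $\xi_0$ be within distance $r$ of the range of $H$. Then, whichever projections are selected, every run of the restarted MOSP converges, and:

(i) if $\nu\in E$, the method succeeds after exactly $2\tau(\nu)$ restarts;

(ii) if $\nu\notin E$, the method never succeeds.

If $\delta_0$ is close enough to 1, depending on the machine, one can take $z=3$.

**Proof.** Use the construction of Section 4.2, and suppose first that $r\le\theta/20$. Since the range of $H$ is $U^\perp$, we have $\|P\xi_0\|\le r$. We claim that, as long as the method continues,

$$\xi_i=\zeta_i+(-1)^i\xi_0.$$

This holds for $i=0$. If it holds for $i$, then

$$\|\pi_A(\xi_i)-\pi_A(\zeta_i)\|=\|P\xi_0\|\le\theta/20.$$

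By Lemmas 4.2 and 4.1, run $i$ converges to $y_{j_k}$ if $i=2k$, and to $y_0$ if $i$ is odd. Unless that limit is $a$, (15) gives the claim for $i+1$. The limit is $a$ exactly when $i=2k$ and $j_k=m$. Assertions (i) and (ii) now follow from Lemma 2.3.

For arbitrary $r$, multiply the signal by a rational number at least $20r/\theta$. Since $K$ is a cone, the whole procedure scales accordingly, and $H$ is unchanged.

Finally, the left side of (6) is less than 1 when $\ell=1$ and $\beta<1/(4m)$. This gives $z=3$. □

**Comment 4.1.** The proof uses only the bound $\|P(\xi_i-\zeta_i)\|\le r$. The sequence of limits is therefore unchanged if the outputs used in (1) carry errors $\epsilon_i$ with

$$\|P\xi_0\|+2\sum_i\|\epsilon_i\|\le r.$$

**Comment 4.2.** The conclusions also hold when the two projections are applied in the opposite order, provided that $\|\xi_0-d\|\le r$. The outputs are then the points $\pi_A(y_j)$. Since $d=\pi_A(0)$, the starting points are $\pi_A(\zeta_i)+(-1)^i(\xi_0-d)$, and Lemma 4.2 applies to them directly.

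## 5. Application to Digital Signal Restoration

The degraded signal $d$ lies in the range of $H$. Theorem 4.1 therefore covers the initialization used in Ref. 1, as well as random perturbations of it.

**Corollary 5.1.** Let $\delta_0\in(2/3,1)$. There exist $z$ and a fixed rational orthogonal projector $H$, with $\delta<\delta_0$, such that the following statements hold for rational inputs $d\in HK$.

(i) No algorithm decides whether the restarted MOSP succeeds from $\xi_0=d$. The same is true for $\xi_0=0$.

(ii) For either initialization, no computable function of $d$ bounds the number of restarts in the successful cases.

(iii) Let $\xi_0=d+g$, where $g$ is a standard Gaussian vector, and let $0<\epsilon<1/2$. No algorithm distinguishes the inputs for which the method succeeds with probability at least $1-\epsilon$ from those for which it fails with probability at least $1-\epsilon$.

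**Proof.** Apply Theorem 4.1 to a recursively enumerable set $E$ which is not recursive. The vector $d=H(a'+\nu a'')$ is computable from $\nu$, so (i) follows. A bound as in (ii) would give a computable bound on $\tau(\nu)$ and would thus decide $E$. For (iii), choose $r$ such that $\|g\|\le r$ with probability at least $1-\epsilon$. This is possible because $n$ and $H$ do not depend on $r$. □

The restoration problems themselves are easy. After rescaling, $H$ has two-sided restricted isometry constant at most $\delta/(2-\delta)$. If $\delta_0\le0.82$, this is below $1/\sqrt2$, and $\ell_1$ minimization recovers every $z$-sparse signal by the theorem of Cai and Zhang (Ref. 13). Moreover, Proposition 3.2 decides whether any individual rational starting point is a point of attraction. What cannot be decided is whether rule (1) will ever produce one.

## 6. Conclusions

For nonnegative sparse restoration from noise-free data, reflected restarts are unnecessary when $\delta<2/3$. Under any larger bound on $\delta$, their success is undecidable, even for a fixed matrix, a fixed support, and a start at the degraded signal. In that range, the hypothesis of a point of attraction cannot be replaced by a decidable necessary and sufficient condition for the success of the restarted method.

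These are worst-case results. The examples have large dimension and large dynamic range, and they require exact arithmetic or small summable errors. We have not treated the boundary value $\delta=2/3$, signals of both signs, convolution matrices, or runs truncated at a fixed tolerance.
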